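# Sign-Alternating Penalties Make Multi-Block ADMM Converge, and Positive Penalties Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the direct multi-block alternating direction method of multipliers (ADMM) can be made convergent by the choice of its penalty parameter alone. For positive penalties the answer is no. If the constraints make the iteration unstable for a constant penalty, they make it unstable for every positive sequence, whether increasing, oscillating or adaptive. We give a three-block convex quadratic program on which even the primal iterates fail for every such sequence. If the penalty may change sign, the answer is yes. We exhibit one explicit sequence, independent of all problem data, for which the stationarity residual tends to zero on every smooth problem that is bounded below, convex or not. The number of blocks and the starting point are arbitrary, and each block matrix only needs full column rank. The best squared residual after $k$ steps is $O(k^{-1}\log^3k)$, and a problem-dependent sequence of period two removes the logarithm. No range condition or bound on the multipliers is assumed. Examples, including twist grain boundaries, illustrate both results.

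## 1 Introduction

The dislocation structure of a low angle grain boundary can be computed by minimizing a nonconvex energy under linear constraints, with one block of unknowns for each Burgers vector [23]. Wu, Zhang and Xiang [20] solved this problem by the direct multi-block ADMM, multiplying the penalty parameter by a factor $\beta>1$ at each step. They derived a linear recursion for the residual and the multiplier, and used its stability to bound the multipliers. They also observed that a growing penalty produces convergent primal iterates on the three-block counterexample of Chen, He, Ye and Yuan [3]. This raises a general question: *can the direct multi-block ADMM be repaired by its penalty parameter alone?*

Two difficulties stand in the way. First, divergence for a constant penalty is proved by computing an eigenvalue. This does not settle the variable case, because a product of unstable matrices can be stable. Yet variable penalties are widely used, through residual balancing [2, 6] or geometric growth [12]. Second, the usual convergence proofs for nonconvex problems control the multiplier through the last block, whose range must contain the ranges of all the others [8, 19]. General constraints have no such block.

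In this paper, we answer the question for smooth objectives. We prove that the penalty sequence

$$
\rho_{2n}=\ell_n^2,\qquad \rho_{2n+1}=-(\ell_n^2+\ell_n),\qquad \ell_n=\log(n+2),\tag{1}
$$

drives the stationarity residual to zero for all block matrices of full column rank and all objectives with Lipschitz gradient that are bounded below on the feasible set (Theorem 1). The block equations and the multiplier update are the usual ones. Only the number substituted for the penalty changes.

Moreover, the negative values cannot be avoided. Among all positive sequences, a constant one minimizes the growth rate of the underlying linear recursion (Theorem 2). Hence, for given constraints, positive penalties can solve all smooth problems only if large constant penalties already do (Corollary 1). Tuning the dual step size as well, above any fixed positive lower bound, does not remove the obstruction (Theorem 3). Finally, no periodic sequence works for all constraints, whatever its signs (Proposition 2).

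Section 2 states the problem. Section 3 contains the algorithm, its convergence analysis and a comparison with earlier work. Section 4 proves the impossibility results. Examples are given in Section 5 and conclusions in Section 6.

## 2 Constrained minimization problem

For $u=(u_1,\dots,u_J)$ with $u_j\in\mathbb R^{n_j}$, consider

$$
\min f(u)\qquad\text{s.t.}\qquad Au:=\sum_{j=1}^J A_ju_j=c\in\mathbb R^m .\tag{2}
$$

Throughout, each $A_j$ has full column rank and the feasible set $\mathcal F$ is nonempty. Let $a>0$ be the least of the singular values of $A_1,\dots,A_J$.

We also assume that $A$ maps onto $\mathbb R^m$, which costs no generality. Indeed, the residual $Au-c$ lies in $\operatorname{img}A$, and the component of the multiplier orthogonal to $\operatorname{img}A$ neither changes nor affects the iteration. One may therefore pass to orthonormal coordinates on $\operatorname{img}A$.

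We call $f$ **admissible** if $\nabla f$ is globally Lipschitz with some constant $L>0$ and $f$ is bounded below on $\mathcal F$. Neither convexity nor separability is required. A pair $(u,w)$ is **stationary** if

$$
R(u,w):=\|\nabla f(u)+A^{\mathsf T}w\|+\|Au-c\|
$$

vanishes. Unmarked norms are Euclidean, and $\operatorname{spr}$ denotes the spectral radius.

## 3 ADMM algorithm and convergence analysis

### 3.1 ADMM algorithm

For a real number $\rho\neq0$, let

$$
L_\rho(u,w)=f(u)+w^{\mathsf T}(Au-c)+\frac\rho2\|Au-c\|^2 .
$$

**Algorithm 1 (Direct multi-block ADMM).** Given $(u^0,w^0)$ and nonzero numbers $\rho_0,\rho_1,\dots$, write $r^k=Au^k-c$ and compute, for $k=0,1,\dots$,

$$
\begin{aligned}
u_j^{k+1}&\in\arg\min_{u_j}\ \rho_k^{-1}L_{\rho_k}(u^{k+1}_{<j},u_j,u^k_{>j},w^k),\qquad j=1,\dots,J,\\
w^{k+1}&=w^k+\rho_kr^{k+1}.
\end{aligned}
$$

If a minimum is not attained, leave that block unchanged.

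For $\rho_k>0$ this is the standard method. For either sign and admissible $f$, the subproblems are strongly convex once $|\rho_k|>L/a^2$, and they are then equivalent to the usual equations $\nabla_{u_j}L_{\rho_k}=0$. With the sequence (1), the convention about unattained minima thus concerns only finitely many steps. We write $R_k=R(u^k,w^k)$.

### 3.2 Convergence analysis: Main results

**Theorem 1.** *Let $f$ be admissible and let $(u^0,w^0)$ be arbitrary.*

*(I) With the penalties (1), $R_k\to0$ and $\min_{i\le k}R_i^2=O(k^{-1}\log^3k)$.*

*(II) There are $\delta_0,C_0>0$, depending only on $A_1,\dots,A_J$, such that the penalties*

$$
\rho_{2n}=t,\qquad\rho_{2n+1}=-(1+\delta)t,\qquad 0<\delta\le\delta_0,\quad t\ge C_0L/\delta,
$$

*give $\sum_kR_k^2<\infty$. In particular, $R_k\le\varepsilon$ is reached in $O(\varepsilon^{-2})$ steps.*

*(III) In both cases, every cluster point $u^\star$ of $\{u^k\}$ belongs to a stationary pair $(u^\star,w^\star)$. If $f$ is real analytic near $u^\star$, then $(u^k,w^k)\to(u^\star,w^\star)$. If $f$ is strongly convex on $\mathcal F$, the distance to the unique stationary pair is $O(e^{-c_1k/\log^3k})$ in case (I) and $O(e^{-c_1k})$ in case (II), for some $c_1>0$.*

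The implied constants depend on the problem and on the run.

**Remark 1.** Let $Q_j$ be the orthogonal projection onto $(\operatorname{img}A_j)^\perp$, and put

$$
S=Q_J\cdots Q_1,\qquad 
T(\rho)=\begin{bmatrix}S&\rho S\\ \rho^{-1}(S-I)&S\end{bmatrix}.\tag{3}
$$

We show below that $\|S\|<1$, and that one step with $f=0$ multiplies $(w,r)$ by $T(\rho)$. This matrix can be unstable. However, direct multiplication gives

$$
T(-\rho)\,T(\rho)=\begin{bmatrix}S&0\\0&S\end{bmatrix},\tag{4}
$$

which is always a contraction. Along $\mathcal F$, two steps act like one preconditioned gradient step of length $1/\rho_{2n}+1/\rho_{2n+1}$. Making the negative penalty slightly larger in modulus keeps the contraction and makes this length positive.

### 3.3 Convergence analysis: Proofs

As in [20], let $Z$ be the block lower triangular part of $A^{\mathsf T}A$, including the diagonal blocks. It is invertible. Put $M=AZ^{-1}A^{\mathsf T}$.

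**Lemma 1.** *We have $I-M=S$ and $\|S\|<1$. The matrices*

$$
E=Z^{-1}A^{\mathsf T}M^{-1},\qquad W=-M^{-1}AZ^{-1},\qquad K=(I-EA)Z^{-1}
$$

*satisfy*

$$
AE=I,\quad AK=0,\quad KA^{\mathsf T}=0,\quad WA^{\mathsf T}=-I,\quad I+A^{\mathsf T}W=ZK.\tag{5}
$$

*Moreover, $d^{\mathsf T}Zd\ge\frac{a^2}2\|d\|^2$ for all $d\in\ker A$.*

*Proof.* Given $x\in\mathbb R^m$, let $d=-Z^{-1}A^{\mathsf T}x$ and $x_j=x+\sum_{i\le j}A_id_i$. The $j$th block row of $Zd=-A^{\mathsf T}x$ reads $A_j^{\mathsf T}x_j=0$. Since $x_j-x_{j-1}\in\operatorname{img}A_j$, we get $x_j=Q_jx_{j-1}$. Hence $(I-M)x=x_J=Sx$.

If $\|Sx\|=\|x\|$, then each projection in turn fixes $x$. Thus $A^{\mathsf T}x=0$ and $x=0$. Therefore $\|S\|<1$ and $M$ is invertible. The identities (5) follow by substitution. The last claim follows from $2d^{\mathsf T}Zd=\|Ad\|^2+\sum_j\|A_jd_j\|^2$. ∎

For any run of Algorithm 1, define

$$
G^k=-A^{\mathsf T}w^k-\rho_kA^{\mathsf T}r^k-\rho_kZ(u^{k+1}-u^k).\tag{6}
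$$

The block $-G_j^k$ is the $u_j$-gradient of $L_{\rho_k}-f$ at $(u^{k+1}_{\le j},u^k_{>j},w^k)$. So if $f$ is differentiable and the minima are attained, then

$$
G^k_j=\nabla_{u_j}f(u^{k+1}_{\le j},u^k_{>j}).\tag{7}
$$

**Lemma 2.** *The points $z^k=u^k-Er^k$ are feasible, and*

$$
z^{k+1}=z^k-\rho_k^{-1}KG^k,\tag{8}
$$

$$
\begin{bmatrix}w^{k+1}-WG^k\\ r^{k+1}\end{bmatrix}=T(\rho_k)\begin{bmatrix}w^{k}-WG^k\\ r^{k}\end{bmatrix}.\tag{9}
$$

*The second row of (9) does not use the multiplier update.*

*Proof.* Feasibility follows from $AE=I$. By (6),

$$
u^{k+1}-u^k=-Z^{-1}\big(\rho_k^{-1}(G^k+A^{\mathsf T}w^k)+A^{\mathsf T}r^k\big).
$$

Applying $I-EA$ and using $KA^{\mathsf T}=0$ gives (8). Applying $A$ gives $r^{k+1}=Sr^k-\rho_k^{-1}M(w^k-WG^k)$, which is the second row of (9). Substituting this into the multiplier update gives the first row. ∎

Equation (9) is a form of the recursion in [20, Proposition 2]. Equation (8) supplements it with the motion along the feasible set. We now combine them over two steps.

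**Proposition 1 (Two-step descent).** *Fix a norm $\|\cdot\|_*$ on $\mathbb R^{2m}$ and $\theta\in(0,1)$. There are $\alpha,c_0,C>0$, depending only on these and on $A_1,\dots,A_J$, with the following property.*

*Let $f$ be admissible. Let $\rho_{2n}=t_n$ and $\rho_{2n+1}=\beta_nt_n$, where $0<t_n\le t_{n+1}\le2t_n$ and $1\le|\beta_n|\le2$. Suppose that $h_n=(1+1/\beta_n)/t_n$ is positive and nonincreasing, that $\sum h_n=\infty$, and that*

$$
L\le\alpha t_n^2h_n,\qquad \|N_n\|_*\le\theta,\quad\text{where }N_n=\operatorname{diag}\Big(I,\frac{t_{n+1}}{t_n}I\Big)T(\beta_n)T(1).\tag{10}
$$

*Define*

$$
z_n=z^{2n},\quad g_n=\nabla f(z_n),\quad d_n=Kg_n,\quad \xi_n=(w^{2n}-Wg_n,\ t_nr^{2n}),
$$

$$
X_n=(\|d_n\|^2+\|\xi_n\|_*^2)^{1/2},\qquad V_n=f(z_n)+h_n\|\xi_n\|_*^2 .
$$

*Then*

$$
V_{n+1}\le V_n-c_0h_nX_n^2,\qquad\|z_{n+1}-z_n\|\le Ch_nX_n,\tag{11}
$$

*and for $k\in\{2n,2n+1\}$,*

$$
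\|\nabla f(u^k)+A^{\mathsf T}w^k\|+\|w^k-Wg_n\|+t_n\|r^k\|+t_n\|u^k-z_n\|\le CX_n.\tag{12}
$$

*Moreover, $\sum h_nX_n^2<\infty$ and $X_n\to0$.*

*Proof.* All constants below, including those in $O(\cdot)$, are independent of $L$, of $n$, and of sufficiently small $\alpha$. Fix $n$ and drop it from $t,h,g,d,\xi,X$. Since $0<th\le2$, (10) implies

$$
L/t\le2\alpha,\qquad L/t^2\le\alpha h,\qquad Lh\le4\alpha.\tag{13}
$$

We take $\alpha<a^2/2$, so that the subproblems are strongly convex and (7) holds.

*Step 1: the gradient errors.* Put $b_0=1$, $b_1=\beta_n$, and

$$
e_i=G^{2n+i}-g\quad(i=0,1),\qquad y_i=(w^{2n+i}-Wg,\ t\,r^{2n+i})\quad(i=0,1,2).
$$

Then $y_0=\xi$. For $i=0,1$, Lemma 2 gives

$$
\begin{aligned}
y_{i+1}&=T(b_i)y_i+(I-T(b_i))(We_i,0),\\
z^{2n+i+1}-z^{2n+i}&=-(d+Ke_i)/(b_it).
\end{aligned}\tag{14}
$$

Let $e=\|e_0\|+\|e_1\|$ and $D=\max_{0\le i\le2}\|u^{2n+i}-z_n\|$. From (14) and $u^k=z^k+Er^k$,

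$$
\max_i\|y_i\|+tD\le C(X+e).
$$

For these two steps, each evaluation point in (7) lies within $\sqrt2D$ of $z_n$. Hence $e\le2\sqrt{2J}\,LD\le C(L/t)(X+e)$. For small $\alpha$, (13) allows us to absorb $e$ on the left, and we obtain

$$
e\le C(L/t)X,\qquad \max_i\|y_i\|+tD\le CX.\tag{15}
$$

By (5),

$$
\nabla f(u^k)+A^{\mathsf T}w^k=(\nabla f(u^k)-g)+Zd+A^{\mathsf T}(w^k-Wg).
$$

Together with (13) and (15), this proves (12).

*Step 2: descent.* Let $\Delta=z_{n+1}-z_n$. By (13)–(15),

$$
\Delta=-hd+O(e/t)=-hd+O(\alpha hX).
$$

This gives the second inequality of (11). Since $A\Delta=0$, (5) yields $g^{\mathsf T}\Delta=(Zd)^{\mathsf T}\Delta$. Since $Ad=0$, Lemma 1 and (13) give

$$
f(z_{n+1})-f(z_n)\le g^{\mathsf T}\Delta+\frac L2\|\Delta\|^2\le-\frac{a^2}2h\|d\|^2+C\alpha hX^2.\tag{16}
$$

Next, (14) gives $\xi_{n+1}=N_n\xi+O(e)+O(\|g_{n+1}-g\|)$, and $\|g_{n+1}-g\|\le CLhX$. Therefore

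$$
\|\xi_{n+1}\|_*\le\theta\|\xi\|_*+C\alpha X.\tag{17}
$$

Using $h_{n+1}\le h$, we combine (16) and (17) to get

$$
V_{n+1}-V_n\le-h\Big(\frac{a^2}2\|d\|^2+(1-\theta^2)\|\xi\|_*^2-C\alpha X^2\Big).
$$

For small $\alpha$ this is the first inequality of (11). As $V_n\ge\inf_{\mathcal F}f$, it follows that $\sum h_nX_n^2<\infty$.

*Step 3: $X_n\to0$.* Since $\sum h_n=\infty$, we have $\liminf\|d_n\|=0$. Suppose that $\|d_n\|>2\varepsilon$ for infinitely many $n$. For such an $n$, let $n'>n$ be the first index with $\|d_{n'}\|<\varepsilon$. Then $X_i\ge\varepsilon$ for $n\le i<n'$, so

$$
\varepsilon\le\sum_{i=n}^{n'-1}\|d_{i+1}-d_i\|\le CL\sum_{i=n}^{n'-1}h_iX_i\le\frac{CL}\varepsilon\sum_{i\ge n}h_iX_i^2 .
$$

The right side tends to zero, a contradiction. Hence $d_n\to0$. Finally, (17) gives $\|\xi_{n+1}\|_*\le(\theta+C\alpha)\|\xi_n\|_*+C\alpha\|d_n\|$. Choosing $\alpha$ with $\theta+C\alpha<1$, we get $\xi_n\to0$. ∎

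*Proof of Theorem 1, Parts I and II.* Use the Euclidean norm and $\theta=(1+\|S\|)/2$ in Proposition 1. By (4) and continuity, there is $\delta_0\in(0,1]$ such that $\|N_n\|\le\theta$ whenever $-\beta_n$ and $t_{n+1}/t_n$ lie in $[1,1+\delta_0]$.

In Part II, $h_n=\delta/((1+\delta)t)$ is constant, and (10) holds with $C_0=2/\alpha$. Thus $\sum X_n^2<\infty$, and (12) gives the claim.

In Part I,

$$
\beta_n=-1-\frac1{\ell_n},\qquad h_n=\frac1{\ell_n^2(\ell_n+1)},\qquad t_n^2h_n=\frac{\ell_n^2}{\ell_n+1}\to\infty,\qquad\frac{t_{n+1}}{t_n}\to1 .
$$

So Proposition 1 applies from some index $n_0$ on, whatever the iterate at that index. Hence $R_k\to0$ by (12). Also

$$
(N-n_0)\,h_N\min_{n_0\le n<N}X_n^2\le\sum_{n\ge n_0}h_nX_n^2<\infty,
$$

which gives the rate. ∎

*Proof of Theorem 1, Part III.* Constants may now depend on the problem and on the run. If $u^k\to u^\star$ along a subsequence, then $R_k\to0$ and $WA^{\mathsf T}=-I$ give $w^k\to w^\star:=W\nabla f(u^\star)$ along it. The limit pair is stationary.

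Let $\Pi$ be the orthogonal projection onto $\ker A$. The gradient of $f|_{\mathcal F}$ at $z_n$ is $\Pi g_n=\Pi Zd_n$, by (5). Its norm is at most $CX_n$. By (12), $u^\star$ is a cluster point of $\{z_n\}$, so $v_n:=V_n-f(u^\star)$ decreases to zero.

Suppose that $f$ is analytic near $u^\star$. We use the standard finite-length argument [1]. Theorem A.1 provides a ball $B$ centered at $u^\star$ and $\vartheta\in[\frac12,1)$ such that, for large $n$ with $z_n\in B$,

$$
v_n^\vartheta\le|f(z_n)-f(u^\star)|^\vartheta+(h_n\|\xi_n\|^2)^\vartheta\le CX_n .
$$

By (11) and the concavity of $x\mapsto x^{1-\vartheta}$,

$$
\|z_{n+1}-z_n\|\le Ch_nX_n\le C'\big(v_n^{1-\vartheta}-v_{n+1}^{1-\vartheta}\big).
$$

This also holds if $v_n=0$, since then $X_n=0$. Choose a large $n$ for which $\|z_n-u^\star\|+C'v_n^{1-\vartheta}$ is less than the radius of $B$. By induction, all later points remain in $B$ and their path has finite length. So $z_n\to u^\star$, and (12) gives $(u^k,w^k)\to(u^\star,w^\star)$.

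Finally, let $f$ be strongly convex on $\mathcal F$, and let $u^\star$ now denote its minimizer. Then

$$
C^{-1}\|z_n-u^\star\|^2\le f(z_n)-f(u^\star)\le C\|\Pi g_n\|^2 .
$$

Thus $0\le v_n\le CX_n^2$, and (11) gives $v_{n+1}\le e^{-c_2h_n}v_n$ for some $c_2>0$. It also gives $c_0h_nX_n^2\le v_n$. By (12), the distance to $(u^\star,w^\star)$ at steps $2n$ and $2n+1$ is $O((v_n/h_n)^{1/2})$. Both rates follow. ∎

### 3.4 Discussion

**Assumptions in other convergence proofs.** For strongly convex blocks, the direct method converges with a small penalty [4]. Other convex results use a correction step [5], a small dual step [7], or, for linear systems and in expectation, random permutations [18]. Xu and Wang [21] recently showed that an identity third block does not prevent divergence.

For nonconvex problems, the analyses in [8, 19] use the range condition $\operatorname{img}A_j\subseteq\operatorname{img}A_J$. Zhang and Luo [22] avoid it and obtain $O(\varepsilon^{-2})$ steps, by adding a proximal term centered at an averaged iterate and taking a small dual step. The methods of [9, 15] reach $O(\varepsilon^{-3})$ with damped or skipped multiplier updates. Lin, Yang, Chen and Ma [11] keep the standard update for two-block splittings under a subtransversality condition. These works allow nonsmooth terms or block constraints, which Theorem 1 does not. On the other hand, Theorem 1 keeps the plain cyclic sweep and the full multiplier step for every coupling of the blocks.

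**Negative parameters.** The closest precedent in spirit is due to Shugart and Altschuler [16]. They make gradient descent-ascent converge by pairing steps of opposite signs, and prove that negative steps are necessary. Their idea of judging such steps in pairs is also used here. Sun and Sun [17] reverse the sign of the dual step in ADMM while keeping the penalty positive. We know of no earlier use of negative penalties to stabilize ADMM.

**Cost of universality.** For the sequence (1), the index $n_0$ in the proof can be exponentially large in $L$. The same verification applies to $\ell_n=(n+1)^\gamma$ with $0<\gamma<1/3$. It gives an $n_0$ that is polynomial in $L$, and the rate $\min_{i\le k}R_i^2=O(k^{3\gamma-1})$.

## 4 Necessity of negative penalty parameters

For two convex blocks, variable positive penalties are known to be safe under restrictions on their variation [6, 14]. In this section the variation is unrestricted. In Sections 4.1 and 4.2 the starting point is fixed before the penalties are chosen, so those results cover every adaptive rule.

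### 4.1 Constant penalties are optimal among positive ones

Let $\Lambda=\operatorname{spr}T(1)$. This is the spectral radius of the matrix $P$ in [20, Proposition 2] at $\beta=1$. For $s\in\mathbb C$, let $T_s(\rho)$ be the $2\times2$ matrix obtained from (3) by replacing $S$ with $s$. It has trace $2s$ and determinant $s$. Triangularizing $S$ shows that the eigenvalues of $T(\rho)$, for any $\rho$, are the roots $\lambda_\pm$ of

$$
\lambda^2-2s\lambda+s=0,\tag{18}
$$

where $s$ runs over the eigenvalues of $S$. We label them so that $|\lambda_-|\le|\lambda_+|$. Then $|\lambda_-|\le|s|^{1/2}<1$, and the parallelogram law gives

$$
(1-|\lambda_+|^2)(1-|\lambda_-|^2)=1-|s|^2-2|s||1-s|.\tag{19}
$$

So $\Lambda>1$ exactly when the right side is negative for some eigenvalue $s$.

**Theorem 2.** *(I) For all positive $\rho_0,\dots,\rho_{k-1}$,*

$$
\|T(\rho_{k-1})\cdots T(\rho_0)\|\ge\Lambda^k .
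$$

*For nonzero penalties of arbitrary signs, the norm is at least $\operatorname{spr}(S)^{k/2}$.*

*(II) Let $\Lambda\ge1$ and $f=0$. For each starting point in a nonempty open set, there is $C>0$ such that every positive penalty sequence gives $\|w^k\|\|r^k\|\ge C\Lambda^{2k}$ for all $k$.*

*(III) Let $1<\Gamma<\Lambda$ and $\rho_{\min}>0$. Let $f$ be any globally Lipschitz function, smooth or not. For each starting point in a nonempty open set, there is $C>0$ such that every run with all $\rho_k\ge\rho_{\min}$ satisfies*

$$
\|w^{k+1}\|^2\ge C\rho_k\Gamma^{2k},\qquad\rho_k\|r^{k+1}\|^2\ge C\Gamma^{2k}\qquad(k\ge0).
$$

Both exponential rates in Part I are attained: the first by a constant penalty, and the second by $\rho_k=(-1)^k\rho$, in view of (4). Part III shows that when $\Lambda>1$, no increasing penalty rule can guarantee bounded multipliers for any Lipschitz objective.

**Corollary 1.** *For given constraints, the following are equivalent.*

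*(a) $\Lambda<1$.*

*(b) For every admissible $f$, every sufficiently large constant penalty gives $R_k\to0$ from every starting point.*

*(c) For every admissible $f$ and every starting point, some positive penalty sequence gives $R_k\to0$.*

The proof of Theorem 2 rests on an indefinite form that does not depend on $\rho$. The identity below is of the same type as the Christoffel–Darboux identity for the Szegő recursion [10], which suggested it.

**Lemma 3.** *Let $s\in\mathbb C\setminus[0,1]$, and let $\kappa$ be the square root of $s/(s-1)$ with $\operatorname{Re}\kappa>0$. Then $\lambda_\pm=s(1\pm1/\kappa)$ and $|\lambda_+|>|\lambda_-|$. Put $\Phi(p,q)=\operatorname{Re}(p\,\overline{\kappa q})$. If $(p',q')=T_s(\rho)(p,q)$, then*

$$
p'\pm\kappa\rho q'=\lambda_\pm(p\pm\kappa\rho q),\tag{20}
$$

$$
\Phi(p',q')=|\lambda_+|^2\,\Phi(p,q)+\frac{|\lambda_+|^2-|\lambda_-|^2}{4\rho}\,|p-\kappa\rho q|^2.\tag{21}
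$$

*Proof.* The number $s/(s-1)$ lies in $(-\infty,0]$ only for $s\in[0,1)$, so $\kappa$ exists. The numbers $s(1\pm1/\kappa)$ have sum $2s$ and product $s$. Their moduli are strictly ordered because $\operatorname{Re}(1/\kappa)>0$. Since $\kappa(s-1)=s/\kappa$,

$$
p'\pm\kappa\rho q'=(s\pm s/\kappa)p+(s\pm\kappa s)\rho q,
$$

which is (20). Now (21) follows from

$$
4\rho\,\Phi(p,q)=|p+\kappa\rho q|^2-|p-\kappa\rho q|^2,\tag{22}
$$

applied to both $(p,q)$ and $(p',q')$. ∎

The last term of (21) has the sign of $\rho$. This is where positivity of the penalty enters.

*Proof of Theorem 2, Part I.* Let $x$ be a complex unit eigenvector of $S$ with eigenvalue $s$. On the vectors $(px,qx)$, the matrix $T(\rho)$ acts as $T_s(\rho)$. A product of $k$ such matrices has determinant $s^k$, and hence norm at least $|s|^{k/2}$. This proves the second claim.

If $s\in[0,1)$, then $|\lambda_+|=s^{1/2}$, so this lower bound equals $|\lambda_+|^k$. Otherwise, note that $\Phi(p,q)\le\frac{|\kappa|}2(|p|^2+|q|^2)$, with equality at $(\kappa,|\kappa|)$. Starting from this vector, each positive penalty multiplies $\Phi$ by at least $|\lambda_+|^2$, by (21). So the norm is again at least $|\lambda_+|^k$. Maximizing over $s$ gives the first claim. ∎

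*Proof of Theorem 2, Parts II and III.* Choose an eigenvalue $s$ with $|\lambda_+|=\Lambda\ge1$. Then $s\notin[0,1]$. Take a complex unit vector $v$ with $v^{\mathsf T}S=sv^{\mathsf T}$, and put

$$
p_k=v^{\mathsf T}w^k,\qquad q_k=v^{\mathsf T}r^k,\qquad\Phi_k=\Phi(p_k,q_k).
$$

Since $A$ is onto, we can choose $r^0=w^0$ with $p_0\neq0$. Then $\Phi_0=|p_0|^2\operatorname{Re}\kappa$. Thus $|p_0|$ and $\Phi_0$ can be made simultaneously as large as we wish.

If $f=0$, then $G^k=0$, and (9) and (21) give $\Phi_k\ge\Lambda^{2k}\Phi_0$. Since $\Phi_k\le|\kappa|\|w^k\|\|r^k\|$, Part II holds on the open set $\{\Phi_0>0\}$.

Now let $f$ have Lipschitz constant $L_0$. The subproblems are coercive, so their minima are attained. At a minimizer of an $L_0$-Lipschitz function plus a smooth function, the gradient of the latter has norm at most $L_0$. Hence $\|G_j^k\|\le L_0$, and $|v^{\mathsf T}WG^k|\le B:=\sqrt J L_0\|W\|$. Choose $\varepsilon,H>0$ such that

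$$
|\lambda_-|\le1-\varepsilon,\qquad\Lambda-\varepsilon\ge\sqrt{\Gamma^2+\varepsilon},\qquad\varepsilon H\ge(1+\Lambda)B .
$$

We claim that the conditions

$$
|p_k|>H,\qquad(1-1/\Gamma)^2\rho_{\min}\Phi_k>H^2\tag{23}
$$

pass from $k$ to $k+1$. At $k=0$ they define a nonempty open set of starting points.

Assume (23), and put $x_\pm=p_k\pm\kappa\rho_kq_k$ and $y_\pm=p_{k+1}\pm\kappa\rho_kq_{k+1}$. By (22), $|x_+|>|x_-|$, and so $|x_+|\ge|p_k|>H$. By (9) and (20),

$$
|y_\pm-\lambda_\pm x_\pm|=|1-\lambda_\pm|\,|v^{\mathsf T}WG^k|\le\varepsilon|x_+| .
$$

Consequently,

$$
|y_+|^2\ge(\Gamma^2+\varepsilon)|x_+|^2,\qquad|y_-|\le(1-\varepsilon)|x_-|+\varepsilon|x_+| .
$$

By convexity, the second inequality gives $|y_-|^2\le|x_-|^2+\varepsilon|x_+|^2$. So (22) yields

$$
4\rho_k\Phi_{k+1}\ge\Gamma^2|x_+|^2-|x_-|^2\ge4\rho_k\Gamma^2\Phi_k.\tag{24}
$$

We also have $|y_-|\le|x_+|\le|y_+|/\Gamma$. The numbers $p_{k+1}$ and $\kappa\rho_kq_{k+1}$ equal $(y_+\pm y_-)/2$, so

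$$
\min\{|p_{k+1}|,\ |\kappa|\rho_k|q_{k+1}|\}\ge\Big(1-\frac1\Gamma\Big)\frac{|y_+|}2\ge\Big(1-\frac1\Gamma\Big)\sqrt{\rho_k\Phi_{k+1}}.\tag{25}
$$

Inequalities (24) and (25) give (23) at $k+1$. They therefore hold for all $k$, and they imply Part III. ∎

*Proof of Corollary 1.* If $\Lambda<1$, then $T(1)$ is a contraction in some norm $\|\cdot\|_*$. Proposition 1 with $\beta_n=1$ and $t_n=t\ge L/(2\alpha)$ gives (b). Clearly (b) implies (c). If $\Lambda\ge1$, Theorem 2(II) contradicts (c) for $f=0$, because $A^{\mathsf T}$ is injective. ∎

### 4.2 Failure of the primal iterates for the case of three blocks

One might accept unbounded multipliers if the primal iterates still solved the problem. One might also tune the dual step, using

$$
w^{k+1}=w^k+\tau_k\rho_kr^{k+1}.\tag{26}
$$

Neither concession is enough. For a basis $a_1,a_2,a_3$ of $\mathbb R^3$, consider

$$
\min\ \tfrac12(y_1-1)^2\qquad\text{s.t.}\qquad a_1x_1+a_2x_2+a_3x_3=a_3,\qquad y_1-y_2=0,\tag{27}
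$$

with blocks $u_1=(x_1,y_1)$, $u_2=(x_2,y_2)$ and $u_3=x_3$. It has a unique solution, with value zero. The objective is strongly convex on the feasible line, so the penalties of Theorem 1(II) give linear convergence.

**Theorem 3.** *For every $\tau_{\min}>0$ there is a basis $a_1,a_2,a_3$ with the following property. Start ADMM on (27) from $(u^0,w^0)=(0,0)$, with the update (26) and arbitrary sequences $\rho_k>0$, $\tau_k\ge\tau_{\min}$. Then $\{(u^k,w^k)\}$ is unbounded. Moreover, either $\{u^k\}$ is unbounded or $\inf_kf(u^k)>0$. In particular, $u^k$ does not converge to the solution.*

*For $\tau_k\equiv1$, the same conclusions hold for the columns $(1,1,1)^{\mathsf T}$, $(1,1,2)^{\mathsf T}$, $(1,2,2)^{\mathsf T}$ of [3].*

*Proof.* The iteration splits into an $x$-part and a $y$-part, which share only $\rho_k$ and $\tau_k$.

*Step 1: reduction.* In the $y$-part, induction shows that the multiplier stays zero and that $y_1^k=y_2^k=:y^k$, where

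$$
1-y^{k+1}=\frac{1-y^k}{1+1/\rho_k}.\tag{28}
$$

So $\sum1/\rho_k<\infty$ implies $\inf_kf(u^k)>0$.

For the rest of the proof, $A,Z,S,w,r$ refer to the $x$-part. Suppose that $S$ has a nonreal eigenvalue $s=1-\mu$, and define $v,p_k,q_k$ as before. The second row of (9), together with (26), gives

$$
q_{k+1}=sq_k-\mu p_k/\rho_k,\qquad p_{k+1}=p_k+\tau_k\rho_kq_{k+1}.\tag{29}
$$

Here $p_0=0$ and $q_0=-v^{\mathsf T}a_3\ne0$. Indeed, $Sa_1=0$ gives $v^{\mathsf T}a_1=0$. If also $v^{\mathsf T}a_3=0$, then $v$ would be a multiple of a real vector, and $s$ would be real.

It suffices to prove that $|p_k||q_k|\ge C\Gamma^k$ for $k\ge1$, with some $C>0$ and $\Gamma>1$. This makes $(u^k,w^k)$ unbounded. If $u^k$ is bounded, so is $q_k$, and then $|p_k|$ grows exponentially. But $|\mu p_k|/\rho_k=|sq_k-q_{k+1}|$ is bounded, so $\sum1/\rho_k<\infty$.

Since $A$ is invertible, $S$ is similar to $I-Z^{-1}A^{\mathsf T}A$. Its eigenvalues are therefore the roots of $\chi(s)=\det\big((s-1)Z+A^{\mathsf T}A\big)$.

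*Step 2: the columns of [3].* Here $\chi(s)=s(162s^2-301s+140)$. Take $s=(301+i\sqrt{119})/324$. Then $|s|^2=140/162$ and $|1-s|^2=1/162$. Since $140+2\sqrt{140}>162$, (19) gives $|\lambda_+|>1$. By (21), $\Phi_1>0$ and $\Phi_k\ge|\lambda_+|^{2(k-1)}\Phi_1$, as required.

*Step 3: general dual steps.* We may assume $\tau_{\min}\le1$. Take unit vectors $a_j$ with pairwise inner products $\gamma=1-\varepsilon$, where $0<\varepsilon<1$. Then

$$
\chi(s)=s\big(s^2-(3\gamma^2-\gamma^3)s+\gamma^3\big).
$$

For the nonzero roots, $\mu=1-s$ satisfies $\mu^2-(3\varepsilon-\varepsilon^3)\mu+\varepsilon^2(3-2\varepsilon)=0$. Thus $\mu/\varepsilon\to\sqrt3\,e^{\pm i\pi/6}$ as $\varepsilon\to0$. Since $\sin(\pi/12)>1/4$, for small $\varepsilon$ there is a nonreal root $\mu=|\mu|e^{i\varphi}$ with

$$
\sin(\varphi/2)\ge\tfrac14,\qquad|\mu|\le\tau_{\min}/64 .
$$

Put $\omega=\sqrt{\tau_{\min}|\mu|}$. Then $|\mu|\le\omega/8$ and $|s|\ge\frac12+\omega$. Let $\zeta=-ie^{i\varphi/2}$, so that $\operatorname{Re}\zeta=\sin(\varphi/2)$ and $\operatorname{Re}(\zeta\bar\mu)=-|\mu|\sin(\varphi/2)$. Define

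$$
\Psi_k=\operatorname{Re}(\zeta p_k\bar q_k),\qquad Y_k=|\mu||p_k|^2/\rho_k+\tau_k\rho_k|q_{k+1}|^2 .
$$

By (29), $p_{k+1}\bar q_{k+1}=\bar sp_k\bar q_k-\bar\mu|p_k|^2/\rho_k+\tau_k\rho_k|q_{k+1}|^2$. Hence

$$
\Psi_{k+1}\ge\Psi_k-|\mu||p_k||q_k|+Y_k/4 .
$$

The arithmetic-geometric mean inequality gives $Y_k\ge2\omega|p_k||q_{k+1}|$. Using (29) again,

$$
|s||p_k||q_k|\le|p_k||q_{k+1}|+\frac{|\mu||p_k|^2}{\rho_k}\le\Big(\frac1{2\omega}+1\Big)Y_k .
$$

So $Y_k\ge\omega|p_k||q_k|$, and therefore

$$
\Psi_{k+1}\ge\Psi_k+Y_k/8\ge\Psi_k+\frac\omega8|\Psi_k| .
$$

We have $\Psi_0=0$ and $Y_0=\tau_0\rho_0|sq_0|^2>0$. It follows that $|p_k||q_k|\ge\Psi_k\ge(1+\omega/8)^{k-1}Y_0/8$ for $k\ge1$. ∎

### 4.3 Periodic penalty parameters

The ratio of the two penalties in Theorem 1(II) depends on the constraints. The next result shows that no periodic pattern avoids such a dependence, even if it is rescaled for each problem.

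**Proposition 2.** *Let $\rho_0,\dots,\rho_{N-1}$ be nonzero real numbers. There is a problem (2) with an admissible convex quadratic objective such that the penalties $t\rho_{k\bmod N}$ have an unbounded run, for every $t>0$ that makes the subproblems strongly convex.*

*Proof.* Suppose first that the list splits into pairs $\{\rho,-\rho\}$, and take the $y$-part of (27). Strong convexity of the subproblems forces $t|\rho_i|>1$ for all $i$. By (28), each pair multiplies $1-y^k$ by $(1-(t\rho)^{-2})^{-1}>1$, so the run is unbounded.

Otherwise take $f=0$ and $c=0$. Changing $t$ conjugates all matrices $T(t\rho_i)$ by the same matrix, so we may set $t=1$. For complex $\zeta\ne0$, put $U(\rho)=\zeta^{-1}T_{\zeta^2}(\rho)$ and

$$
F(\zeta)=\operatorname{tr}\big(U(\rho_{N-1})\cdots U(\rho_0)\big).
$$

Conjugation by $\operatorname{diag}(1,\zeta)$ makes all entries of $U(\rho)$ polynomial in $\zeta$. Thus $F$ is a polynomial.

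By (4), $U(-\rho)=U(\rho)^{-1}$. So deleting cyclically adjacent opposite entries from the list does not change $F$. Repeating this leaves a nonempty list $\rho'_1,\dots,\rho'_{N'}$ without such entries. As $\zeta\to\infty$, we have $U(\rho)/\zeta\to(1,1/\rho)^{\mathsf T}(1,\rho)$. Hence, with cyclic indices,

$$
\zeta^{-N'}F(\zeta)\to\prod_i(1+\rho'_{i+1}/\rho'_i)\neq0 .
$$

Therefore $F$ is not constant. By the maximum principle for $\operatorname{Im}F$, there is $\zeta_0$ on the unit circle with $F(\zeta_0)\notin\mathbb R$. A $2\times2$ matrix with determinant one and nonreal trace has spectral radius greater than one. So $\operatorname{spr}\big(T_s(\rho_{N-1})\cdots T_s(\rho_0)\big)>1$ for all $s$ near $\zeta_0^2$.

It remains to realize such an $s$ as an eigenvalue of $S$. In $\mathbb C^2\cong\mathbb R^4$, let $e_j=(\sqrt{1-\eta},\sqrt\eta\,e^{2\pi ij/J})$ with $0<\eta<1$. Let the columns of $A_j\in\mathbb R^{4\times2}$ span $(\mathbb Ce_j)^\perp$. Then $Q_j$ is the projection onto $\mathbb Ce_j$, and

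$$
Se_J=(1-\eta+\eta e^{-2\pi i/J})^Je_J .
$$

This eigenvalue tends to $e^{-2\pi i\eta}$ as $J\to\infty$. Suitable $\eta$ and $J$ place it near $\zeta_0^2$. Since $(w^0,r^0)$ is arbitrary, (9) then has an unbounded solution. ∎

## 5 Examples

Table 1 compares the two optimal rates of Theorem 2(I). The entries follow from (18) and the exact eigenvalues shown.

**Table 1.** Best possible growth factor per step of the recursion for $(w,r)$ with $f=0$.

| Constraints | Nonzero eigenvalues of $S$ | Positive penalties, $\Lambda$ | Signed penalties, $\operatorname{spr}(S)^{1/2}$ |
|---|---|---|---|
| Example of [3] | $(301\pm i\sqrt{119})/324$ | 1.028 | 0.964 |
| Twist boundary, 3 Burgers vectors | $-1/8$ | 0.500 | 0.354 |
| Twist boundary, 6 coplanar Burgers vectors | $-27/64$ | 1.196 | 0.650 |

**Geometric growth on the example of [3].** For $\beta=1.1$, the spectral radius $0.9809$ is reported in [20]. This number describes the variables $(x^k,w^k/\rho_k)$. The unscaled multiplier grows by the factor $1.1\times0.9809\approx1.079$. The product of the two factors is about $1.058$, consistent with the lower bound $\Lambda^2\approx1.056$.

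The primal iterates converge to the solution there because the feasible set is a single point. Problem (27) adds one feasible direction, and then no positive sequence succeeds. Equation (28) also shows that, for general objectives, geometric growth can stop short of a stationary point even when the multipliers are bounded.

**Twist grain boundaries.** In the model of [20, 23], $A_j=\operatorname{diag}(b^{(j)},b^{(j)})\in\mathbb R^{6\times2}$, where $b^{(j)}$ is a Burgers vector. Suppose that these vectors lie in one plane, with directions spaced by $\pi/J$, and are updated in angular order. On $\operatorname{img}A$, the matrix $S$ consists of two copies of a product of projections onto $J$ equally spaced lines. Its nonzero eigenvalue is $-\cos^J(\pi/J)$.

The $(111)$ plane of an fcc crystal contains three perfect Burgers vector directions. They give $s=-1/8$, so large constant penalties suffice by Corollary 1. Including the three Shockley partial directions gives $J=6$, $s=-27/64$ and

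$$
\Lambda=\frac{27+\sqrt{2457}}{64}>1 .
$$

The regularized energy of [20] is analytic, but it is meaningful only for bounded dislocation densities. Multiply each term by a smooth compactly supported cutoff equal to one on the physical range. The result is admissible and globally Lipschitz.

With the six directions, Theorem 2(III) gives an open set of starting points from which the multipliers grow exponentially for all penalties above a given positive bound. With the sequence (1), the residual tends to zero from every starting point. If a cluster point lies in the interior of the physical range, the whole sequence converges to a stationary pair of the energy without cutoff.

## 6 Conclusions

For given constraints, varying a positive penalty cannot make the direct multi-block ADMM solve all admissible problems unless a large constant penalty already does. The reason is an indefinite form that every positive penalty expands when the constant-penalty iteration is unstable. Two steps with opposite penalties, by contrast, always contract the linear recursion. A small imbalance between them adds descent along the feasible set, and one explicit sequence then works for all admissible problems. The convergence theorem uses smoothness to make the negative steps well posed and to control their errors. We do not claim it for nonsmooth objectives.

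## Appendix A Theorem for Section 3.3

**Theorem A.1 (Łojasiewicz [13]; see also [1]).** *Let $h$ be real analytic near a point $x^\star$ of a Euclidean space. There are $C>0$ and $\vartheta\in[\frac12,1)$ such that $|h(x)-h(x^\star)|^\vartheta\le C\|\nabla h(x)\|$ for all $x$ in a neighborhood of $x^\star$.*

We apply this to the restriction of $f$ to the affine space $\mathcal F$.
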